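\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Log}{\mathsf{L}}
\newcommand{\Logw}{\mathsf{L}^{\mathrm{wf}}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title{Dyadic Obligations: Decidability under Every Equality-Free Universal Condition on Betterness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dyadic Obligations under Universal Conditions}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Preference-based deontic logics arise from \AA qvist's system $\E$ by constraining the betterness relation, and their decidability has been studied one constraint at a time. We prove that every constraint expressed by a universal first-order sentence without equality gives a decidable logic. This holds with no limit assumption, over limited models, and over well-founded frames. The corresponding statement for ordinary modal logic is known to be false. If the sentence is moreover Horn and mentions only betterness, then validity over all its frames, and over its well-founded frames, is in co-NP. Equality cannot be admitted: with it we construct universal conditions whose logics are undecidable.
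\end{abstract}

\section{Introduction}

In the semantics of Hansson~\cite{H69}, Lewis~\cite{L73} and \AA qvist~\cite{A84}, conditional obligations are evaluated by comparing possible worlds. In the version studied here, $\bigcirc(B/A)$ holds when $B$ is true at every $A$-world that no $A$-world betters. There is little agreement on what should be assumed about betterness. Transitivity, totality and the limit assumption have all been contested, and choice theory supplies many substitutes for them. Each choice determines a logic, and one would like to know which of these logics admit automated reasoning.

The known answers concern particular systems. For the basic system $\E$, Ciabattoni, Olivetti and Parent~\cite{COP} gave a hypersequent calculus, polynomial countermodels and a co-NP bound. Calculi for $\F$, $\F$+(CM) and $\mathbf G$ followed~\cite{COPRR,CT}. Rozplokhas~\cite{Roz} proved all four systems co-NP-complete; the last two are also covered by Friedman and Halpern~\cite{FH}. Parent~\cite{P24} proved decidability for interval orders and showed that several other weakenings of transitivity do not affect the logic. See~\cite{GHK,P21} for further completeness results.

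Our starting point is an observation in~\cite{COP}. The calculus there reads $\bigcirc(B/A)$ as $\Box(A\wedge\mathcal{B}et\,\neg A\to B)$, where $\Box$ is the universal modality and $\mathcal{B}et$ is the box of the betterness relation. Yet $\E$ has lower complexity than the logic of $\Box$ and $\mathcal{B}et$. Does this advantage survive when betterness is constrained? For modal logic the situation is well understood. Universal Horn conditions give decidable logics, with global satisfiability as hard as EXPTIME~\cite{MOK}. General universal conditions can give undecidable logics, even without equality~\cite{Hem,HS,MOK}, and the decidable cases cannot be recognized by an algorithm~\cite{Mich}.

We show that the dyadic language behaves quite differently. For a sentence $\chi$, let $\Log(\chi)$ be the set of formulas valid on all frames satisfying $\chi$, and $\Logw(\chi)$ the set of those valid on the well-founded ones.

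\begin{itemize}
\item If $\chi$ is universal and equality-free, then $\Logw(\chi)$ is in co-2NEXPTIME (Theorem~\ref{th:wf}) and $\Log(\chi)$ is decidable (Theorem~\ref{th:all}). So is validity in the limited models of $\chi$ (Corollary~\ref{cor:lim}). The sentence may mention auxiliary relations.
\item If $\chi$ is also Horn and mentions only betterness, then $\Log(\chi)$ and $\Logw(\chi)$ are in co-NP (Theorem~\ref{th:horn}). This extends the bound of~\cite{COP} to an infinite family of distinct logics.
\item For universal sentences with equality, both $\Log(\chi)$ and $\Logw(\chi)$ can be undecidable (Theorem~\ref{th:undec}).
\end{itemize}

The first result rests on a dichotomy. A true obligation requires certain worlds to be bettered by others, which may have to be bettered in turn. If this process cannot be cut short, Ramsey-type arguments produce many independent chains of worlds. Since worlds can be duplicated, these chains can host a countermodel of any non-theorem of $\E$ (of $\F$ in the well-founded case), so $\chi$ adds no validities. Otherwise, countermodels have finite descriptions.

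The decision procedure depends on $\chi$, and for $\Log(\chi)$ it cannot in general be computed from $\chi$ (Remark~\ref{rem:unif}). We obtain no complexity bound for $\Log(\chi)$ outside the Horn case, and we do not know whether the bound for $\Logw(\chi)$ is optimal.

\section{System $\E$ and its universal extensions}

Formulas are given by
\[A::=p\mid\neg A\mid A\to A\mid\Box A\mid\bigcirc(A/A),\]
and the other Boolean connectives are abbreviations. Fix a finite relational signature $\sigma$ containing a binary symbol $\succ$, read ``is better than''.

\begin{definition}
A \emph{frame} is a $\sigma$-structure with a nonempty domain $W$. A \emph{model} is a frame with a valuation $V$ that assigns a set of propositional variables to each world. Boolean connectives are classical, $\Box A$ holds iff $A$ holds at every world, and $\bigcirc(B/A)$ holds iff $B$ holds throughout
\[\best(A)=\{x: x\models A\text{ and there is no }y\succ x\text{ with }y\models A\}.\]
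\end{definition}

We write $x\prec y$ for $y\succ x$ and then say that $x$ \emph{sees} $y$. A \emph{chain of length $k$} is a sequence $x_0\prec\dots\prec x_k$, possibly with repetitions; its \emph{root} is $x_0$. A frame is \emph{well-founded} if it has no infinite chain $x_0\prec x_1\prec\cdots$. This is the limit assumption for all sets of worlds. A model is \emph{limited} if $\best(A)\ne\emptyset$ for each formula $A$ that is true somewhere. System $\F$ extends $\E$ with the axiom $\neg\Box\neg A\to\neg{\bigcirc}(\bot/A)$. We identify each system with its set of theorems.

\begin{theorem}[\cite{COP,P15,Roz}]\label{th:known}
$\E$ is the set of formulas valid on all frames. $\F$ is the set of formulas valid on all well-founded frames, and each non-theorem of $\F$ has a finite acyclic countermodel. Both sets are in co-NP.
\end{theorem}

\begin{definition}
A \emph{universal condition} is a $\sigma$-sentence $\chi=\forall\bar x\,\psi$ with $\psi$ quantifier-free. A \emph{$\chi$-frame} is a frame satisfying it. The condition is \emph{equality-free} if $=$ does not occur in it.
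\end{definition}

Auxiliary relations let us treat the usual variants of the semantics together. Given a weak relation $\succeq$, the maximality rule corresponds to the conjunct $\forall xy\,(x\succ y\leftrightarrow x\succeq y\wedge\neg\, y\succeq x)$, and the optimality rule to $\forall xy\,(x\succ y\leftrightarrow\neg\, y\succeq x)$. Reflexivity, totality, transitivity, quasi-transitivity, and the interval order and semiorder axioms are equality-free universal conditions. So is the statement that $\succ$ is the Pareto, lexicographic or majority aggregate of a fixed number of rankings.

Let $e$ map a nonempty set $N$ into a frame. The \emph{pullback} along $e$ is the frame on $N$ in which a relation holds of a tuple iff it holds of its image. Pullbacks preserve equality-free universal conditions and well-foundedness.

We now fix notation for the rest of the paper. Suppose that $\varphi$, of size $n$, is true at some world of a model $M$ with domain $W$. We identify formulas with their truth sets in $M$. Let $\bigcirc(B_i/A_i)$, for $i\in I$, be the obligations that are subformulas of $\varphi$ and are true in $M$. Put $D_i=A_i\setminus B_i$. No world of $D_i$ is in $\best(A_i)$, so we can choose $f_i:W\to W$ with
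\[x\prec f_i(x)\in A_i\qquad\text{for all }x\in D_i.\]
We write $D_i^\circ=\{x\in D_i:x\not\prec x\}$. We also choose the following pairs, called \emph{seeds}:
\begin{itemize}
\item one pair $(w,\emptyset)$ with $w\models\varphi$;
\item for each false subformula $\Box B$, one pair $(w,\emptyset)$ with $w\notin B$;
\item for each false subformula $\bigcirc(B/A)$, one pair $(w,A)$ with $w\in\best(A)\setminus B$.
\end{itemize}
There are at most $n$ seeds, and $|I|\le n$. In each seed $(w,C)$, the world $w$ sees no member of $C$. The next lemma is a variant of~\cite[Theorem~3.2]{Roz}.

\begin{lemma}\label{lem:transfer}
Let $N$ be a frame and $\pi:N\to W$ a map such that:
\begin{enumerate}
\item[(a)] for every seed $(w,C)$, some $x$ with $\pi(x)=w$ sees no $y$ with $\pi(y)\in C$;
\item[(b)] whenever $\pi(x)\in D_i$, the point $x$ sees some $y$ with $\pi(y)\in A_i$.
\end{enumerate}
Then $\varphi$ is true at some point of $N$ under the valuation $V\circ\pi$.
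\end{lemma}
\begin{proof}
By induction, $x$ and $\pi(x)$ satisfy the same subformulas of $\varphi$. The Boolean cases and the case of a true $\Box B$ are immediate. A false $\Box B$ or $\bigcirc(B/A)$ remains false by (a). A true $\bigcirc(B_i/A_i)$ remains true since, by (b), no point satisfying $A_i\wedge\neg B_i$ is a best $A_i$-point.\qed
\end{proof}

Call $X\subseteq W$ \emph{closed} if it contains the worlds of all seeds and each $x\in X\cap D_i$ sees a member of $X\cap A_i$. By Lemma~\ref{lem:transfer}, $\varphi$ is satisfied in the restriction of $M$ to any closed set.

\begin{definition}
An \emph{$m$-fan} is a family of $m$ chains, each of length at least $m$, such that the root of each chain sees neither itself nor any point of the other chains. The fan is \emph{open} if, in addition, each root sees none of the last $m$ points of its own chain. The chains need not be disjoint.
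\end{definition}

Fans give enough room for the familiar constructions with copies of worlds, such as those in~\cite{P24,Roz}.

\begin{lemma}\label{lem:fan}
Let $\chi$ be an equality-free universal condition.
\begin{enumerate}
\item[(i)] If for every $m$ some $\chi$-frame contains an $m$-fan, then $\Log(\chi)=\E$.
\item[(ii)] If for every $m$ some well-founded $\chi$-frame contains an open $m$-fan, then $\Logw(\chi)=\F$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\varphi$ be satisfied in a model $M$ on any frame, with seeds $(w_j,C_j)$. By first-order compactness, some $\chi$-frame contains infinite chains $x^j_0\prec x^j_1\prec\cdots$, one for each seed, whose roots obey the fan conditions. Let $N$ consist of the triples $(j,0,w_j)$ and the triples $(j,a,v)$ with $a\ge1$ and $w_j\prec v$. Take the pullback along $(j,a,v)\mapsto x^j_a$, and put $\pi(j,a,v)=v$.

The point $(j,0,w_j)$ sees only triples $(j,a,v)$ with $w_j\prec v$, which gives (a). It sees $(j,1,f_i(w_j))$ if $w_j\in D_i$. Every other $(j,a,v)$ sees $(j,a+1,v)$, and $D_i\subseteq A_i$. This gives (b).

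(ii) Let $\varphi$ be satisfiable on a well-founded frame. By Theorem~\ref{th:known} we may take $M$ finite and acyclic. Let $h(v)<|W|$ be the greatest length of a chain from $v$. Choose $m\ge\max(n,|W|)$ and an open $m$-fan with chains $x^j_0\prec\dots\prec x^j_{k_j}$ in a well-founded $\chi$-frame. As $x^j_0$ sees $x^j_1$, we have $k_j>m$. For the $j$th seed, put into $N$ the triple $(j,0,w_j)$ and all $(j,a,v)$ such that
\[1\le a\le k_j-m\text{ and }w_j\prec v,\qquad\text{or}\qquad k_j-m<a\le k_j-h(v).\]
Define the frame and $\pi$ as before. Openness gives (a). For $a\le k_j-m$, condition (b) holds as in (i). For larger $a$, if $v\in D_i$ then $h(f_i(v))<h(v)$, so $(j,a+1,f_i(v))\in N$.\qed
\end{proof}

\section{A decision procedure for well-founded frames}

\paragraph{Proof idea:} In a minimal closed set, each world other than the seeds is the only one that meets some requirement. Tracing these dependencies gives chains in which many edges are known to be absent. A long chain of this kind contains an open fan.

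\begin{definition}
A chain $x_1\prec\dots\prec x_k$ with labels $\lambda_1,\dots,\lambda_{k-1}$ is \emph{rigid} if, whenever $\lambda_a=\lambda_b$ and $b\ge a+2$, the point $x_a$ sees neither $x_b$ nor $x_{b+1}$.
\end{definition}

\begin{lemma}\label{lem:rigid}
For each $m\ge2$ there is a polynomial $P$ with the following property. In a well-founded frame without an open $m$-fan, every rigid chain with at most $n$ distinct labels has fewer than $2^{P(n)}$ points.
\end{lemma}
\begin{proof}
The frame is acyclic, so no point of a chain sees itself or an earlier point. Put $R(\ell)=(\ell^2+1)^{2m(\ell^2+1)}$. By Ramsey's theorem, every colouring of the pairs from a set of size $R(\ell)$ with $\ell^2+1$ colours has a monochromatic subset of size $2m$. Put $L(\ell)=(\ell+1)n^\ell R(\ell)$.

\smallskip\noindent\emph{Claim.} A rigid chain with $L(\ell)$ points contains $m$ disjoint blocks of consecutive points $y^j_1\prec\dots\prec y^j_\ell$, numbered in order of occurrence, such that $y^j_a\not\prec y^{j'}_b$ whenever $j<j'$ and $b\le a$.

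\smallskip
Cut the chain into $n^\ell R(\ell)$ blocks of $\ell$ points, each followed by one unused point. Keep $R(\ell)$ blocks that have the same sequence of $\ell$ labels. Colour a pair $j<j'$ of these with some $(a,b)$ such that $b\le a$, $y^j_a\prec y^{j'}_b$ and $a-b$ is least possible. Use the colour ``none'' if there is no such $(a,b)$. Take $2m$ blocks forming a monochromatic set, and renumber them $1,\dots,2m$. If the colour is ``none'', the claim holds.

Suppose the colour is $(a,b)$. Rigidity excludes $b=a$, so $b<a$. For $j=1,\dots,m$ consider the chain
\begin{equation}\label{eq:chain}
y^j_{a-1}\prec y^j_a\prec y^{m+1}_b\prec\dots\prec y^{m+1}_a\prec y^{m+2}_b\prec\dots\prec y^{2m}_a.
\end{equation}
All its points have positions between $b$ and $a$ in their blocks. The root $y^j_{a-1}$ sees nothing in an earlier block. In a later block it does not see positions $b,\dots,a-1$, by minimality of $a-b$, nor position $a$, by rigidity. These chains therefore form an open $m$-fan. This contradiction proves the claim.

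Put $K=L(m)$. By the claim with $\ell=m$, each rigid chain with $K$ points has a segment of length at least $m$ whose root sees none of its last $m$ points: take the segment from $y^1_m$ to $y^2_m$. Call such a segment \emph{good}.

Suppose now that a rigid chain has $L(mK)$ points, and apply the claim with $\ell=mK$. Divide each of the $m$ blocks into $m$ successive pieces of $K$ points. Choose a good segment in piece $m+1-j$ of block $j$. For $j<j'$, the root of the $j$th segment has a larger position than all points of the $j'$th, so it sees none of them. The root of the $j'$th sees no point of the $j$th, by acyclicity. The segments thus form an open $m$-fan, a contradiction.

Hence rigid chains have fewer than $L(mK)$ points. Since $K=O(n^m)$, the logarithm of this number is polynomially bounded in $n$.\qed
\end{proof}

\begin{theorem}\label{th:wf}
Let $\chi$ be an equality-free universal condition. Either $\Logw(\chi)=\F$, or every formula of size $n$ satisfied in a model on a well-founded $\chi$-frame is satisfied in a submodel with $2^{2^{n^{O(1)}}}$ worlds. In both cases $\Logw(\chi)$ is in co-2NEXPTIME.
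\end{theorem}
\begin{proof}
Suppose $\Logw(\chi)\ne\F$. By Lemma~\ref{lem:fan} there is an $m\ge2$ such that no well-founded $\chi$-frame contains an open $m$-fan. Let $M$ satisfy $\varphi$ on such a frame. Start from the seeds and repeatedly add $f_i(x)$ for $x\in D_i$. By K\"onig's lemma this gives a finite closed set. Let $X$ be a minimal closed subset of it.

If $y\in X$ is not the world of a seed, then $X\setminus\{y\}$ is not closed. So there are $i\in I$ and $x\in X\cap D_i$ such that $y$ is the only member of $X\cap A_i$ seen by $x$. Choose one such $x$ as the parent of $y$, and label this edge $i$. As $X$ is finite and acyclic, following parents leads to a seed.

The resulting labelled chain $x_1\prec\dots\prec x_k=y$ is rigid. Indeed, if $\lambda_a=\lambda_b=i$ and $b\ge a+2$, then $x_b$ and $x_{b+1}$ lie in $X\cap A_i$ and differ from $x_{a+1}$. Moreover, the seed and the labels determine $y$. Lemma~\ref{lem:rigid} now gives $|X|\le n(n+1)^{2^{P(n)}}$.

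To test satisfiability, guess a model of at most this size and check $\chi$, acyclicity and $\varphi$. The case $\Logw(\chi)=\F$ is covered by Theorem~\ref{th:known}.\qed
\end{proof}

\section{A decision procedure for arbitrary frames}

Finite models no longer suffice. For instance, over strict weak orders $\bigcirc(\bot/\top)$ has only infinite models. We use the following finite descriptions instead.

\begin{definition}
A model is \emph{periodic} if its domain is $\N\times\{1,\dots,d\}$ for some $d$, all but finitely many propositional variables are false everywhere, and the truth of a relation or variable at $(k_1,c_1),\dots,(k_r,c_r)$ depends only on $c_1,\dots,c_r$ and on the order type of $(0,k_1,\dots,k_r)$.
\end{definition}

A periodic model is specified by a finite table. First-order statements about it translate effectively into statements about $(\N,<)$, whose theory is decidable. So one can decide whether a given periodic model satisfies $\chi$ and makes $\varphi$ true somewhere.

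\paragraph{Proof idea:} We try to meet the requirements of many worlds at once, by using a typical point of an ultrafilter. If this succeeds after boundedly many applications of the $f_i$, we obtain a periodic model. Otherwise we obtain an infinite analogue of a rigid chain, and recurrence turns it into fans.

\medskip
Fix $M$ and $\varphi$ as before. Let $\beta W$ be the compact Hausdorff space of ultrafilters on $W$, in which the sets $\{p:S\in p\}$ are clopen (see~\cite{HiSt}). A map $f:W\to W$ acts continuously on it by $f(p)=\{S:f^{-1}(S)\in p\}$. For $p\in\beta W$ put
\[p^{\downarrow}=\{x:\{y:x\prec y\}\in p\},\qquad p^{\uparrow}=\{y:\{x:x\prec y\}\in p\}.\]

\begin{definition}
An ultrafilter $p$ is \emph{$i$-stuck} if $D_i^\circ\in p$ and $q^\downarrow\notin p$ for every ultrafilter $q$ containing $A_i$. A \emph{stuck sequence} is a finite or infinite sequence $(p_0,i_0),(p_1,i_1),\dots$ in which $p_a$ is $i_a$-stuck and $p_{a+1}=f_{i_a}(p_a)$.
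\end{definition}

The $i$-stuck ultrafilters form a closed subspace of $\beta W$. Given $i_0,i_1,\dots$, we write $g_a=f_{i_{a-1}}\circ\dots\circ f_{i_0}$, where $g_0$ is the identity.

\begin{lemma}\label{lem:stuck}
If there is an infinite stuck sequence, then $M$ contains an $m$-fan for every $m$.
\end{lemma}
\begin{proof}
The infinite stuck sequences form a nonempty compact subspace of $(\beta W\times I)^\N$. It is mapped into itself by the shift $T$, which deletes the first term. We use Birkhoff's recurrence argument. By Zorn's lemma there is a minimal nonempty compact subset that $T$ maps into itself. Let $\xi=((p_a,i_a))_{a\in\N}$ belong to it. For each $b$, the closure of $\{T^k\xi:k\ge b\}$ is again such a subset, so it contains $\xi$. Hence every neighbourhood of $\xi$ contains $T^k\xi$ for arbitrarily large $k$.

Define two relations on $\N$:
\[R^{<}(a,b)\iff p_b^\downarrow\in p_a,\qquad R^{>}(a,b)\iff p_a^\uparrow\in p_b.\]
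We first observe that
\begin{equation}\label{eq:diag}
R^<(a,b)\text{ and }R^>(a,b)\text{ both fail for }b\in\{a,a+1\}.
\end{equation}
For these $b$ we have $A_{i_a}\in p_b$, so $R^<(a,b)$ fails because $p_a$ is stuck. Stuckness applied to the principal ultrafilter at any $y\in A_{i_a}$ gives $\{x:x\prec y\}\notin p_a$. Thus $p_a^\uparrow$ is disjoint from $A_{i_a}$, and $R^>(a,b)$ fails too.

Next, for any $\ell$, we construct chains $y^j_0\prec\dots\prec y^j_\ell$, for $j=1,2,\dots$, such that $y^j_a\in D^\circ_{i_a}$ and, for $j<j'$,
\begin{equation}\label{eq:ind}
y^j_a\prec y^{j'}_b\iff R^<(a,b),\qquad y^{j'}_a\prec y^j_b\iff R^>(a,b).
\end{equation}
This is the usual extraction of indiscernibles from an ultrafilter. At stage $j$, let $\mathcal S$ consist of the sets $D^\circ_{i_a},p_a^\downarrow,p_a^\uparrow$ for $a\le\ell$, together with $\{y:v\prec y\}$ and $\{x:x\prec v\}$ for all points $v$ chosen earlier. Since $p_a=g_a(p_0)$ and $\mathcal S$ is finite, the worlds $z$ such that
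\[g_a(z)\in S\iff S\in p_a\qquad\text{for all }a\le\ell\text{ and }S\in\mathcal S\]
form a member of $p_0$. Pick one and put $y^j_a=g_a(z)$. For $j<j'$ we get
\[y^j_a\prec y^{j'}_b\iff y^j_a\in p_b^\downarrow\iff p_b^\downarrow\in p_a,\]
and likewise $y^{j'}_a\prec y^j_b$ iff $y^j_b\in p_a^\uparrow$ iff $p_a^\uparrow\in p_b$. This proves~\eqref{eq:ind}. None of the chosen points sees itself.

\smallskip\noindent\emph{Case 1: one of the two relations holds of some $(a,b)$ with $b\le a$.} Choose the relation and the pair so that $a-b$ is least. By~\eqref{eq:diag}, $b<a$. Take $2m$ chains with $\ell=a$, and reverse their numbering if the chosen relation is $R^>$. Then $y^j_a\prec y^{j'}_b$ for $j<j'$, so we can form the $m$ chains~\eqref{eq:chain}. For $j'\ne j$, the root $y^j_{a-1}$ sees none of $y^{j'}_b,\dots,y^{j'}_{a-1}$, by minimality. It does not see $y^{j'}_a$, by~\eqref{eq:diag}. We have an $m$-fan.

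\smallskip\noindent\emph{Case 2: both relations hold only of pairs $(a,b)$ with $a<b$.} Then $R^<$ is empty. For suppose $p_b^\downarrow\in p_a$. The sequences whose $a$th ultrafilter contains the set $p_b^\downarrow$ form a neighbourhood of $\xi$. So $p_b^\downarrow\in p_{a+k}$ for some $k\ge b$, contrary to the case assumption.

Take $\ell=m^2+m$ and the chains $y^j_{jm}\prec\dots\prec y^j_{jm+m}$ for $j=1,\dots,m$. Let $j<j'$. The $j$th root sees no point of the $j'$th chain, as $R^<$ is empty. The $j'$th root sees no point of the $j$th chain, as $j'm\ge jm+m$. Again we have an $m$-fan.\qed
\end{proof}

\begin{lemma}\label{lem:periodic}
If there is no infinite stuck sequence, then $\varphi$ is satisfied in a periodic model whose frame is a pullback of the frame of $M$.
\end{lemma}
\begin{proof}
By compactness of $(\beta W\times I)^\N$, there is a $t$ such that no stuck sequence has $t$ terms. Fix a word $i_0\dots i_{t-1}$ over $I$. No ultrafilter contains all the sets
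\[g_a^{-1}(D^\circ_{i_a})\quad(a<t),\qquad g_a^{-1}(W\setminus q^\downarrow)\quad(a<t,\ A_{i_a}\in q),\]
since it would start a stuck sequence with $t$ terms. So finitely many of these sets have empty intersection. Let $Q$ be a finite nonempty set of ultrafilters that contains each $q$ used in this way, for all the finitely many words.

Say that $x$ \emph{needs} $i$ if $x\in D_i^\circ$ and $x\notin q^\downarrow$ for every $q\in Q$ containing $A_i$. Let $H(x)$ be the least set that contains $x$, and contains $f_i(z)$ whenever one of its members $z$ needs $i$. By the choice of $Q$, there cannot be $t$ such steps in succession. Hence $|H(x)|\le(n+1)^t$.

Let $X_0$ be the union of the sets $H(w)$ over all seeds $(w,C)$. Suppose $X_0,\dots,X_{k-1}$ are defined. For each $q\in Q$ choose a world $y_{q,k}$ that lies in every $A_i$ belonging to $q$, and is seen by every point of $(X_0\cup\dots\cup X_{k-1})\cap q^\downarrow$. This is possible because we are intersecting finitely many members of $q$. Put $X_k=\bigcup_{q\in Q}H(y_{q,k})$.

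For every infinite $J\subseteq\N$ containing $0$, the set $\bigcup_{k\in J}X_k$ is closed. To see this, let $x\in X_k\cap D_i$. If $x\prec x$, then $x$ itself is the required member of $A_i$. If $x$ needs $i$, then $f_i(x)\in X_k$. Otherwise $x\in q^\downarrow$ for some $q\in Q$ containing $A_i$, and $x$ sees $y_{q,k'}\in A_i$ for every $k'>k$.

The sets $X_k$ have bounded size. List each as a tuple $\bar x_k$ of the same length $d$, allowing repetitions. Let $r$ be the largest arity in $\sigma$. Colour $0<k_1<\dots<k_r$ by the atomic type of $\bar x_0\bar x_{k_1}\dots\bar x_{k_r}$, treating the variables of $\varphi$ as unary predicates. Ramsey's theorem gives an infinite monochromatic set $j_1<j_2<\cdots$. Put $j_0=0$, and let $\pi(k,c)$ be the $c$th entry of $\bar x_{j_k}$.

The image of $\pi$ is closed, so Lemma~\ref{lem:transfer} applies to the pullback along $\pi$. The resulting model is periodic once the variables outside $\varphi$ are made false.\qed
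\end{proof}

\begin{theorem}\label{th:all}
Let $\chi$ be an equality-free universal condition. Either $\Log(\chi)=\E$, or every formula satisfiable on a $\chi$-frame is satisfied in a periodic model on a $\chi$-frame. In both cases $\Log(\chi)$ is decidable.
\end{theorem}
\begin{proof}
$\E$ is decidable, so suppose $\Log(\chi)\ne\E$. Let $M$ satisfy $\varphi$ on a $\chi$-frame. By Lemmas~\ref{lem:fan} and~\ref{lem:stuck} there is no infinite stuck sequence, and Lemma~\ref{lem:periodic} supplies the periodic model. Searching through periodic models therefore enumerates the complement of $\Log(\chi)$. The set $\Log(\chi)$ is recursively enumerable too, because $\chi$ and the truth conditions are first-order.\qed
\end{proof}

\begin{corollary}\label{cor:lim}
For every equality-free universal condition $\chi$, validity in the limited models on $\chi$-frames is decidable.
\end{corollary}
\begin{proof}
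Given $\varphi$, let $\theta$ be the conjunction of $\neg\Box\neg A\to\neg{\bigcirc}(\bot/A)$ over all Boolean formulas $A$ in the variables of $\varphi$, up to equivalence. Every limited model satisfies $\theta$. Conversely, take a model of $\varphi\wedge\theta$ and make all other variables false. Formulas $\Box B$ and $\bigcirc(B/A)$ have constant truth values, so each truth set is now defined by one of these Boolean formulas. The model is thus limited. Apply Theorem~\ref{th:all} to $\neg(\varphi\wedge\theta)$.\qed
\end{proof}

\begin{remark}\label{rem:unif}
No single algorithm decides $\Log(\chi)$ given $\sigma$ and $\chi$. Take a binary symbol for each tile of a domino system. Let $\chi$ say that each pair $(x,y)$ carries exactly one tile, which matches that of $(x',y)$ horizontally if $x\prec x'$, and that of $(x,y')$ vertically if $y\prec y'$. Then $\bigcirc(\bot/\top)$ is satisfiable on a $\chi$-frame iff the system tiles $\N^2$.
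\end{remark}

\section{Small countermodels for Horn conditions}

In this section $\sigma=\{\succ\}$. A \emph{Horn condition} is a finite conjunction of sentences $\forall\bar x\,(\alpha_1\wedge\dots\wedge\alpha_k\to\alpha)$, where $k\ge0$, each $\alpha_j$ has the form $x\prec y$, and $\alpha$ has this form or is $\bot$. In particular, it is equality-free.

\begin{theorem}\label{th:horn}
Let $\chi$ be a Horn condition. Then $\Log(\chi)$ either equals $\E$ or has countermodels of polynomial size on $\chi$-frames. Likewise, $\Logw(\chi)$ either equals $\F$ or has countermodels of polynomial size on well-founded $\chi$-frames. Hence both logics are in co-NP.
\end{theorem}

As in the modal case~\cite{MOK}, we work with Horn closures. If a graph $G$ has a homomorphism to some $\chi$-frame, then applying the clauses repeatedly gives a least $\chi$-frame $\cl(G)$ that extends $G$ on the same domain. Every homomorphism from $G$ to a $\chi$-frame is also one from $\cl(G)$. Each edge of $\cl(G)$ lies in the closure of a finite subgraph.

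\subsection*{Reduction to one case}

Suppose that every chain of length $c$ in $M$ contains a point that sees itself. Start from the seeds and repeatedly add $f_i(x)$ for $x\in D_i^\circ$. This stops within $c$ rounds, and gives a closed set of size at most $n(n+1)^c$. If one $c$ works for all frames in the class under consideration, we are done.

Otherwise the class has arbitrarily long chains of irreflexive points. Regard $\Z$ as the graph with edges $a\prec a+1$. By compactness, $\cl(\Z)$ exists and is irreflexive. It is invariant under translations, so its edges are the pairs $(a,b)$ with $b-a$ in some set $\Delta$.

Any disjoint union of copies of $\cl(\Z)$ is a $\chi$-frame. Indeed, translating each copy independently gives a homomorphism from the union to $\cl(\Z)$. Hence the closure adds no edge within a copy, and an edge between copies could be mapped to a loop. These unions contain fans of every size, so $\Log(\chi)=\E$. This settles the theorem for $\Log(\chi)$.

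In the well-founded case $\Delta\subseteq\{1,2,\dots\}$, since any other edge would produce a cycle in every $\chi$-frame with a long enough chain. If $\Delta=\{1\}$, then finite parts of the above unions contain open fans of every size, and $\Logw(\chi)=\F$.

It remains to treat well-founded frames when $1+s\in\Delta$ for some $s\ge1$. Choose $r$ so that $0\prec1+s$ holds in the closure of the segment $[-r,1+s+r]$. By repeatedly shortening the chain, we see that every chain $x_0\prec\dots\prec x_k$ in a $\chi$-frame satisfies
\begin{equation}\label{eq:jump}
x_a\prec x_b\quad\text{if }r\le a<b\le k-r\text{ and }b-a\equiv1\pmod s.
\end{equation}

\subsection*{What a root can see}

For a word $u=u_0\dots u_k$ over $\N$, let $K(u)$ be the graph formed by a chain $z_0\prec\dots\prec z_k$ and, for each $a$, a new chain of length $u_a$ starting at $z_a$. Let $U$ be the set of words $u$ for which $z_0\prec z_k$ holds in $\cl(K(u)\sqcup\Z)$.

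Write $u_0\dots u_k\sqsubseteq u'_0\dots u'_{k'}$ if there is a strictly increasing map $t$ of positions such that, for all $a$,
\begin{gather*}
u_a\le u'_{t(a)},\qquad t(a)\equiv a\pmod s,\\
t(a)=a\ \text{ if }a\le r,\qquad k'-t(a)=k-a\ \text{ if }a\ge k-r.
\end{gather*}
Annotate each position $a$ with $a\bmod s$, $\min(a,r+1)$ and $\min(k-a,r+1)$. Then $\sqsubseteq$ becomes the subword order over the product of $(\N,\le)$ with a finite set. By Higman's lemma~\cite{Hig} it is a well-quasi-order. So there is a finite $U_0\subseteq U$ such that each word of $U$ is above a word of $U_0$.

Fix $c\ge1$ so large that each $u\in U_0$ has at most $c$ letters, all at most $c$, and that $z_0\prec z_k$ holds in the closure of the disjoint union of $K(u)$ and a chain of length $c$.

A \emph{profile} is a nonempty word $c^ju$, where $u$ is a strictly decreasing word over $\{0,\dots,c-1\}$. It is \emph{visible} if it is above a word of $U_0$. The \emph{reduct} $\bar u$ of a profile $u$ is obtained by repeatedly deleting $s$ copies of $c$, as long as at least $(c+1)s$ copies remain. The number $\kappa$ of reducts is finite. The reduct of a one-letter extension of $u$ depends only on $\bar u$ and the new letter.

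For a world $v$, let $\hgt(v)$ be the largest $j\le c$ such that a chain of length $j$ starts at $v$. For any chain $v_0\prec\dots\prec v_k$, the word $\hgt(v_0)\dots\hgt(v_k)$ is a profile, which we call the profile of the chain.

A \emph{profile tree of depth $h$} consists of all profiles with a given first letter and at most $h+1$ letters. It has an edge from each profile to its one-letter extensions. It has at most $(h+2)2^c$ nodes.

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item[(i)] A profile is visible iff its reduct is.
\item[(ii)] In a $\chi$-frame with a chain of length $c$, the root of any chain with a visible profile sees the last point of that chain.
\item[(iii)] If $G$ is a finite disjoint union of profile trees of depth $h$, then $\cl(G)$ exists and is well-founded. In it, each root sees only visible nodes of its own tree.
\end{enumerate}
\end{lemma}
\begin{proof}
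(i) Let $j\ge(c+1)s$. An embedding of a word of $U_0$ into $c^ju$ or $c^{j+s}u$ uses at most $c$ positions. So it misses $s$ consecutive positions among the first $(c+1)s$. The positions fixed relative to the beginning precede this gap, and those fixed relative to the end follow it. Doubling or deleting the gap gives an embedding into the other word.

(ii) Let $t$ embed $u=u_0\dots u_k\in U_0$ into the profile of $v_0\prec\dots\prec v_{k'}$. Send $z_a$ to $v_{t(a)}$. If $t(a+1)>t(a)+1$, then $a\ge r$ and $a+1\le k-r$. Hence $t(a)\ge r$ and $t(a+1)\le k'-r$, and~\eqref{eq:jump} gives $v_{t(a)}\prec v_{t(a+1)}$. Since $\hgt(v_{t(a)})\ge u_a$, the map extends to a homomorphism on $K(u)$. It also extends to a disjoint chain of length $c$. By the choice of $c$, we get $v_0\prec v_{k'}$.

(iii) Map each tree by depth into its own copy of $\cl(\Z)$. This shows that $\cl(G)$ exists, is acyclic, and has no edges between trees.

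Suppose a root sees the node $u=u_0\dots u_k$ of its tree. Let $u'$ result from $u$ by replacing every $c$ with $h$. We map $G$ to $K(u')\sqcup\Z$, sending the other trees into $\Z$ by depth. Consider a node of the tree of $u$ whose longest common prefix with $u$ is $u_0\dots u_a$, and which has $b$ further letters. Then $b\le u'_a$, and we send the node to the point $b$ steps along the new chain at $z_a$. This is a homomorphism that takes the root to $z_0$ and $u$ to $z_k$. So $u'\in U$, and some word of $U_0$ is below $u'$. Its letters are at most $c$, so it is also below $u$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:horn}, remaining case]
Let $M$ satisfy $\varphi$ on a well-founded $\chi$-frame. If $M$ has no chain of length $c$, we have already found a closed set of polynomial size. Suppose it has one. Assign ordinal ranks to worlds so that ranks strictly decrease along chains.

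Fix a seed $(w,C)$. For each reduct $\tau$, let $W_\tau$ be the set of last points of the chains from $w$ whose profile has reduct $\tau$. If $W_\tau\cap A_i\ne\emptyset$, let $v_{\tau,i}$ be a member of it of least rank. We generate pairs $(u,v)$, where $u$ is a profile and $v\in W_{\bar u}$, starting from $(\hgt(w),w)$. From $(u,v)$ with $v\in D_i$ we generate
\[(u',v_{\tau,i}),\qquad\text{where }u'=u\,\hgt(f_i(v))\text{ and }\tau=\overline{u'}.\]
This is defined because $f_i(v)\in W_\tau\cap A_i$. For the same reason, $v_{\tau,i}$ has smaller rank than $v$. There are at most $h=\kappa n$ worlds $v_{\tau,i}$, so at most $h$ steps occur in succession. All the profiles $u$ therefore lie in one profile tree of depth $h$, and each occurs in at most $n$ pairs.

Do this for every seed, using disjoint copies, and let $G$ be the union of the trees. We obtain $O(n^3)$ pairs in all. Give them the pullback of $\cl(G)$ along $(u,v)\mapsto u$, which is a well-founded $\chi$-frame, and put $\pi(u,v)=v$.

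Condition (b) of Lemma~\ref{lem:transfer} holds by construction. For (a), suppose the initial pair of the seed $(w,C)$ sees $(u,v)$. By Lemma~\ref{lem:profile}(iii), this pair belongs to the same seed and $u$ is visible. By (i), some chain from $w$ to $v$ has a visible profile. By (ii), $w\prec v$, so $v\notin C$.

Finally, $\chi$, acyclicity and $\varphi$ can be checked on a finite model in polynomial time. With Theorem~\ref{th:known}, this gives the co-NP bounds.\qed
\end{proof}

We write $A\leadsto B$ for $\bigcirc(B/A\vee B)$. It says that each world satisfying $A\wedge\neg B$ sees a world satisfying $A\vee B$.

\begin{example}
Theorem~\ref{th:horn} covers infinitely many logics. For $t\ge1$, let $\chi_t$ say that $x_0\prec\dots\prec x_{t+1}$ implies $x_0\prec x_{t+1}$. Thus $\chi_1$ is transitivity. Let $\psi_s$ say that no two of $p_0,\dots,p_{s+1}$ hold at the same world, that $p_a\leadsto p_{a+1}$ for $a\le s$, and that $\neg{\bigcirc}(\neg p_0/\neg p_1)$.

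In a well-founded model of $\psi_s$, some $p_0$-world sees only $p_1$-worlds. It starts a chain through $p_1,\dots,p_{s+1}$ whose last $s$ points falsify $p_1$. Under $\chi_t$ it sees all positions congruent to $1$ modulo $t$, so $t>s$. Conversely, for $t>s$ the bare chain of length $s+1$ is a $\chi_t$-frame on which $\psi_s$ is satisfiable. Hence the logics $\Logw(\chi_t)$ are pairwise distinct.
\end{example}

\section{Undecidability with equality}

With equality a condition can count the worlds that a given world sees, and duplication is no longer available. We then encode a grid, as in the modal case~\cite{Hem}. There is one new obstacle: $A\leadsto B$ can be met by moving from an $A$-world to another $A$-world. We exclude this by adding markers, which tie the valuation to the frame.

\begin{theorem}\label{th:undec}
There are universal conditions $\chi$ and $\chi'$, using only $\succ$ and $=$, such that $\Log(\chi)$ and $\Logw(\chi')$ are undecidable.
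\end{theorem}
\begin{proof}
Consider a finite set of tiles with horizontal and vertical matching relations, in which some tiles are marked \emph{east} or \emph{north}. East tiles match nothing on their right, and north tiles nothing above them. Horizontally matching tiles agree on being north, and vertically matching tiles agree on being east. A \emph{tiling} covers a rectangle $[0,p)\times[0,q)$, with $1\le p,q\le\omega$, by matching tiles. Its last column, if there is one, must be east, and its last row, if there is one, must be north.

The standard simulation of a universal Turing machine (see~\cite{vEB}) gives a fixed system for which it is undecidable whether a horizontally matching word $t_0\dots t_r$ begins the bottom row of a tiling. It also gives a fixed system for which the same question about finite tilings is undecidable. The construction below yields $\chi$ from the first system and $\chi'$ from the second.

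A \emph{colour} is a tile together with two parity bits. Number the colours $1,\dots,k$. Write $\gamma\to_h\delta$ if the tiles match horizontally and exactly the first bit differs. Write $\gamma\to_v\delta$ if they match vertically and exactly the second bit differs.

\smallskip\noindent\emph{The condition.} Call a world \emph{big} if it sees three distinct worlds. We require:
\begin{enumerate}
\item[(C1)] of any two distinct big worlds, one sees the other.
\end{enumerate}
Given big worlds $u_1\prec\dots\prec u_k$, say that $x$ \emph{has colour $\gamma$} if $u_\gamma\prec x$ and $x\notin\{u_1,\dots,u_k\}$. Write $x\prec_hy$ if $x\prec y$ and $x,y$ have colours $\gamma\to_h\delta$, and define $\prec_v$ in the same way. For all such $u_1,\dots,u_k$ we require:
\begin{enumerate}
\item[(C2)] every world seen by some world is one of the $u_\gamma$ or has a colour;
\item[(C3)] if $x\prec y$, then $x$ and $y$ have no colour in common;
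\item[(C4)] if $x\prec_hy\prec_vz$ and $x\prec_vy'\prec_hz'$, then $z=z'$.
\end{enumerate}
Being big is existential and occurs only in antecedents, so the condition is universal.

\smallskip\noindent\emph{The formula.} Put $\gamma_a=(t_a,a\bmod2,0)$. Using $\Box$, state that the variables $m_\gamma,c_\gamma,d_{\gamma,j}$, for $\gamma\le k$ and $j=1,2,3$, are mutually exclusive. State also that $e_0,\dots,e_r$ are mutually exclusive and that $e_a$ implies $c_{\gamma_a}$. Add the following conjuncts, for all $\gamma$, $j$ and $a<r$:
\begin{enumerate}
\item[(F1)] $\neg{\bigcirc}\bigl(\neg m_\gamma\,/\,\neg(c_\gamma\vee d_{\gamma,1}\vee d_{\gamma,2}\vee d_{\gamma,3}\vee\bigvee_{\delta>\gamma}m_\delta)\bigr)$;
\item[(F2)] $m_\gamma\leadsto d_{\gamma,j}$;
\item[(F3)] $c_\gamma\leadsto\bigvee_{\gamma\to_h\delta}c_\delta$ unless the tile of $\gamma$ is east, and $c_\gamma\leadsto\bigvee_{\gamma\to_v\delta}c_\delta$ unless it is north;
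\item[(F4)] $m_{\gamma_0}\leadsto e_0$ and $e_a\leadsto e_{a+1}$.
\end{enumerate}

\noindent\emph{From a tiling to a model.} Colour each cell by its tile and the parities of its coordinates. Let it satisfy the corresponding $c_\gamma$ and see its right and upper neighbours. Make $e_a$ true at $(a,0)$. For each $d_{\gamma,j}$ add a world that satisfies it and sees nothing. For each $\gamma$ add an $m_\gamma$-world $u_\gamma$ that sees the cells of colour $\gamma$, the three $d_{\gamma,j}$-worlds, and the $u_\delta$ with $\delta>\gamma$. Only the $u_\gamma$ are big, so $u_1\prec\dots\prec u_k$ is the only chain of $k$ big worlds. It follows directly that (C1)--(C4) and the formula hold. A finite tiling gives a finite acyclic frame.

\smallskip\noindent\emph{From a model to a tiling.} By (F1) there is an $m_\gamma$-world $u_\gamma$ that sees only worlds satisfying the disjunction in (F1). It is big by (F2). By (C1) and (F1), $u_1\prec\dots\prec u_k$. Call a $c_\gamma$-world a \emph{cell} if some world sees it. By (C2) and (F1), its only colour is $\gamma$.

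By (F3) and (C3), each cell $x$ that is not east has a cell $\mathrm{right}(x)$ with $x\prec_h\mathrm{right}(x)$. Each cell that is not north has a cell $\mathrm{up}(x)$ with $x\prec_v\mathrm{up}(x)$. By (F4), (F1) and (C3), there are distinct cells $x_0\prec\dots\prec x_r$ with $x_a\models e_a$. We choose $\mathrm{right}(x_a)=x_{a+1}$ for $a<r$.

If $x$ is neither east nor north, then $\mathrm{up}(\mathrm{right}(x))$ and $\mathrm{right}(\mathrm{up}(x))$ are both defined, and they are equal by (C4). Let $p,q\le\omega$ be the numbers of terms obtained by iterating $\mathrm{right}$ and $\mathrm{up}$, respectively, from $x_0$. By induction on $b$, the cells $\mathrm{up}^b(\mathrm{right}^a(x_0))$ with $a<p$ and $b<q$ are defined, and consecutive cells in each row are related by $\mathrm{right}$. Their tiles form a tiling that begins with $t_0\dots t_r$. If the frame is well-founded, then $p$ and $q$ are finite.\qed
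\end{proof}

\end{document}
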